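# The asymptotic trade-off between size, order and fan-out in connectionist energy minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

An energy function describes a propositional formula if its global minima, restricted to the visible variables, are the models of the formula. Pinkas observed that in such descriptions the number of hidden units, the order and the fan-out can be traded against each other. We determine the rate of exchange.

Let every unit have at most $\Delta$ neighbours, where $3\le\Delta\le 2^{\theta n}$ and $\theta<1/2$ is constant. We prove that every satisfiable formula on $n$ variables has a quadratic description with
$$(1+o(1))\,\frac{2^n}{\Delta\,(n-\frac54\log_2\Delta)}$$
hidden units, and that almost all truth tables need this many. In the same range we find the asymptotic size of the smallest universal network, in which only the weights may depend on the formula. We solve both problems for every fixed order $k\ge3$, provided that $\Delta\to\infty$ and $\theta<1/k$.

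It follows that $(1+o(1))2^n/(2n)$ connections are necessary and sufficient for quadratic descriptions, and that a universal network of fan-out three needs only $(1+o(1))2^n/n$ weights.

## Contents

1. Introduction
2. Energy functions and their cost
3. How much a network can describe
4. Storing a truth table
5. Quadratic networks of small fan-out
6. Growing fan-out and high order
7. Summary and conclusions

A. Proofs

## 1. Introduction

A symmetric connectionist network searches for a minimum of a polynomial in binary variables. Pinkas [1] showed that the sets of minima of such polynomials, with the hidden variables ignored, are exactly the sets of models of satisfiable well formed formulas (WFFs). His translation of a WFF is quadratic, and its hidden variables have fan-out at most six. He also discussed how size, order and fan-out can be exchanged, and he considered universal networks, which are reprogrammed through their weights alone.

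This report asks how many hidden variables are needed when the order and the fan-out are prescribed.

Two earlier bounds apply. Lupanov's circuits [2], translated gate by gate, give quadratic descriptions with $O(2^n/n)$ hidden variables and constant fan-out. Their wiring depends on the WFF. With no limit on fan-out, Anthony, Boros, Crama and Gruber [3] proved that $\Theta(2^{n/2})$ hidden variables are necessary and sufficient to reproduce all *values* of an arbitrary function. A fixed network needs $2^n$ coefficients for that stronger task. More recent work gives lower bounds for particular constraints [4] and studies what can be represented in polynomial size [5]. We know of no earlier result that determines the dependence on fan-out, or the leading constant for any bounded fan-out.

We will reach three conclusions.

1. For every constant $\Delta\ge3$, quadratic descriptions of fan-out $\Delta$ need asymptotically $2^n/(\Delta n)$ hidden variables in the worst case. Every connection then accounts for about $2n$ bits of the truth table.
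2. A universal network can have about $n$ times fewer weights than the truth table has entries, even at fan-out three.
3. When the fan-out grows, within the ranges of section 2.2, the freedom to rewire saves a constant factor at order two and asymptotically nothing at higher orders.

Several tools come from elsewhere. Bounding the number of facets of a 0/1-polytope through volume is due to Bárány (see [6]). Castillo and Ferroni [7] obtain a facet from each permutation by lifting the staircase triangulation of the cube, which is the geometry behind Lemma 4.3. Our rings combine the domain-wall encoding [8] with a cycle inequality [9]. Lemma 6.1 adapts the coin-weighing method of Lindström [10] in its Fourier form [11].

Section 2 states the theorems and section 3 proves the lower bounds. Sections 4 to 6 construct networks in which the weights and the wiring simultaneously hold as much readable information as those bounds allow.

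## 2. Energy functions and their cost

Logarithms have base two, $[R]=\{1,\dots,R\}$, and $f\sim g$ means $f/g\to1$ as $n\to\infty$.

### 2.1. Descriptions and networks

**DEFINITION 2.1 (ENERGY FUNCTION).** An energy function is a real multilinear polynomial in 0/1 variables, of which $n$ are *visible* and the rest are *hidden*. Its *order* is its degree. It *describes* a nonempty set $S\subseteq\{0,1\}^n$ if $S$ is the projection of its set of global minima on the visible variables. We identify a satisfiable WFF with its set of models.

**DEFINITION 2.2 (NETWORK AND FAN-OUT).** A *network* is a set of nonconstant monomials, called terms, that includes all single variables. Giving real weights to the terms produces an energy function. Additive constants are ignored. Two variables are *connected* if they share a term. The *fan-out* is the largest number of connections of any variable, visible or hidden.

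**DEFINITION 2.3 (UNIVERSAL NETWORK).** A network is *universal* if every nonempty $S\subseteq\{0,1\}^n$ is described by some choice of its weights.

**DEFINITION 2.4 (COST).** Consider networks of order at most $k$ and fan-out at most $\Delta$. Then $H_k(n,\Delta)$ is the least $m$ such that every nonempty $S$ is described on some such network with at most $m$ hidden variables. $U_k(n,\Delta)$ is the least number of hidden variables in a universal such network.

**EXAMPLE 2.1.** No quadratic function of fan-out two describes $x_1\vee x_2\vee x_3$. Minimizing out the hidden variables one at a time keeps the function quadratic, with fan-out at most two. A quadratic function on $\{0,1\}^3$ has the same sum over the points of even parity as over those of odd parity. So if seven points are minima, the eighth is one too.

### 2.2. The trade-off

**THEOREM 2.1.** *Fix $\theta<1/2$, and let $\Delta=\Delta(n)$ be an integer with $3\le\Delta\le2^{\theta n}$. Then*
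$$H_2(n,\Delta)\sim\frac{2^n}{\Delta\,(n-\frac54\log\Delta)},\qquad U_2(n,\Delta)\sim\frac{2^{n+1}}{(\Delta+2)(n-\frac12\log\Delta)}.$$

**THEOREM 2.2.** *Fix $k\ge3$ and $\theta<1/k$, and let $\Delta\to\infty$ with $\Delta\le2^{\theta n}$. Then*
$$H_k(n,\Delta)\sim U_k(n,\Delta)\sim\frac{k!\;2^n}{\Delta^{k-1}\,(n-\frac{k-1}{2}\log\Delta)}.$$

*In both theorems, the lower bound on $H_k$ holds for all but a vanishing fraction of the sets $S$.*

**EXAMPLE 2.2.** At fan-out six, $H_2\sim2^n/(6n)$ and $U_2\sim2^n/(4n)$.

In the proofs, $m^*$ denotes the right-hand side under discussion, and $\varepsilon>0$ is an arbitrarily small constant.

## 3. How much a network can describe

**LEMMA 3.1.** *As its weights vary, a network with $N$ variables and $d$ terms has at most $(25\sqrt{dN})^d$ different sets of global minima.*

*Proof:* See appendix A.1. □

**LEMMA 3.2.** *Every set described with $m'$ hidden variables is described, with no more connections and no larger order or fan-out, by a function with $m\le m'$ hidden variables whose connection graph contains a spanning forest with $m$ edges. The forest can be taken from a fixed list of at most $4^{n+m}$ forests.*

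*Proof:* Delete the components of the connection graph that contain no visible variable. This leaves the described set unchanged. What remains has a spanning forest whose roots are the $n$ visible variables. Number the hidden variables in depth-first order. The forest is then determined by its shape as an ordered forest on $n+m$ nodes, and there are at most $4^{n+m}$ shapes. □

**THEOREM 3.1.** *The lower bounds in Theorems 2.1 and 2.2 hold.*

*Proof:* Allow at most $N=n+\lfloor(1-\varepsilon)m^*\rfloor$ variables. In all cases $N\sim(1-\varepsilon)m^*$ and
$$\log N=n-(k-1)\log\Delta+O(\log n).$$

Every term is a clique of the connection graph. The number of cliques of size at most $k$ is at most $\tau N$, where
$$\tau=\sum_{i=1}^k\frac1i\binom{\Delta}{i-1}.$$
For $k=2$ we have $\tau=1+\Delta/2$, and for $\Delta\to\infty$ we have $\tau\sim\Delta^{k-1}/k!$. By Lemma 3.1, one connection graph accounts for at most $2^X$ sets, where
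$$X=\tau N\left(n-\tfrac{k-1}{2}\log\Delta+O(\log n)\right).$$
When $m^*$ is the value claimed for $U_k$, this gives $X=(1-\varepsilon+o(1))2^n$. The bounds on $U_k$ follow.

Next we count graphs. Outside the forest of Lemma 3.2 there are at most $r=(\Delta/2-1)N+n$ edges. Since $r\ge N\Delta/6$, they can be chosen in at most $(eN^2/2r)^r\le(9N/\Delta)^r$ ways. So $2^Y$ graphs suffice, where
$$Y=(\Delta/2-1)\,N\,\big(n-k\log\Delta+O(\log n)\big).$$
For $k\ge3$ and $\Delta\to\infty$ we have $Y=o(X)$. For $k=2$,
$$X+Y=N\Delta\left(n-\tfrac54\log\Delta+O(\log n)\right).$$
So when $m^*$ is the value claimed for $H_k$, at most $2^{(1-\varepsilon+o(1))2^n}$ sets are described. □

## 4. Storing a truth table

Each of our networks has a large *memory*, which holds the truth table of $S$, and a small *controller*, which looks up one entry. Put
$$\Lambda=2^{\lceil\sqrt n\rceil}.$$
This number grows faster than every polynomial in $n$, but it is $2^{o(n)}$.

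### 4.1. Controllers

**DEFINITION 4.1 (PENALTY).** A *penalty* is an energy function with nonnegative integer values. Its zeros are the *legal* states.

**LEMMA 4.1.** *A Boolean circuit with $s$ gates, inputs and outputs in total, and gates of fan-in at most two, has a quadratic penalty whose legal states are its correct computations. The penalty has $O(s)$ variables and fan-out three, and each output variable has one connection. Changing a constant input changes only a weight.*

*Proof:* Use AND and NOT gates. Give each AND gate three variables of its own, with Rosenberg's penalty [12]
$$ab-2ac-2bc+3c,\tag{1}$$
which vanishes exactly when $c=ab$. Carry each value to the places where it is used along a binary tree. The edges of the tree have penalty $(u-u')^2$, or $(u+u'-1)^2$ for a negation. Outputs are leaves of these trees. A constant input has penalty $u$ or $1-u$. □

The controller is such a circuit. Its inputs are the visible vector $x$ and a hidden *guess*. It reads $x$ as an integer and, by divisions with remainder, turns it into the address of a stored bit. That bit is 1 exactly when $x\in S$. The controller then sets variables of the memory and tests the guess. Its acceptance output $u$ has penalty $1-u$.

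The controller can also add to the energy a fixed real multiple of any nonnegative integer that it computes. This is done by putting weights on the binary digits of that integer.

Let $\Pi$ be the sum of all penalties and $G$ the rest of the energy. We will arrange that

$(*)$ $G\ge0$ in all legal states, and $x\in S$ if and only if some legal state with visible part $x$ has $G=0$.

Since $S$ is nonempty, $M\Pi+G$ then describes $S$ whenever $M>\max|G|$.

### 4.2. Permutations and rows

For $R=2^{\Theta(n)}$, put $R'=\lfloor(1-1/n)R\rfloor$ and $\nu=\lfloor\log R\rfloor-\lceil\sqrt n\rceil$. Note that $R'\nu\sim R\log R$.

**LEMMA 4.2.** *For any family of $2^{O(n)}$ sequences $f:[R']\to\mathbb Z_{2^\nu}$, there is a single mask $\mu:[R']\to\mathbb Z_{2^\nu}$ such that each $f$ in the family has a permutation $\pi$ of $[R]$ with*
$$\pi(j)\equiv f(j)+\mu(j)\pmod{2^\nu}\qquad(j\le R').$$

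*Proof:* See appendix A.2. □

So a permutation stores $(1-o(1))R\log R$ arbitrary bits, and each bit can be read from one of its values. The mask is kept in constant inputs of the controller. We use this to store bits in the wiring.

To store bits in weights, let
$$Q(v)=(R+1)\sum_{p=1}^R v_p^2-\Big(\sum_{p=1}^R v_p\Big)^2,\qquad V=\{0,\dots,2^K-1\}^R,$$
where $1\le K=O(n)$. Call a string of $R(K-1)+R'\nu$ bits a *row*.

**LEMMA 4.3.** *Given $2^{O(n)}$ rows, one can choose an affine function $A_r$ for each row $r$, and one test common to all rows, with the following properties.*

1. *$Q+A_r\ge0$ on $V$, and its zeros in $V$ are $R+1$ affinely independent points.*
2. *The test takes a bit position and a vector $v\in V$. It accepts some zero of $Q+A_r$ if and only if that bit of row $r$ is 1.*
3. *The test is a circuit of size $Rn^{O(1)}$, and only its constant inputs depend on the rows.*
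4. *If $K=1$, then $A_r(v)=\sum_ja_r(j)v_j$ with integers $|a_r(j)|\le R$.*

*Proof:* See appendix A.3. □

**EXAMPLE 4.1.** The zeros form a chain that spells out a permutation. For $R=3$, $K=1$ and $A=v_1-3v_2-v_3$, the zeros of $Q+A$ are $000,010,011,111$. They spell out $(2,3,1)$.

To *read row $r$*, the controller guesses $v\in V$, applies the test, and makes the least legal value of $G$ a positive multiple of $Q(v)+A_r(v)$. This gives $(*)$ for all addresses in that row. The controller computes $Q(v)$ with $Rn^{O(1)}$ gates. The memory must supply $A_r(v)$.

## 5. Quadratic networks of small fan-out

Assume $3\le\Delta\le\Lambda$. To meet the lower bound, almost every connection must hold data. The controller can therefore touch only a vanishing fraction of the memory variables. The others will be steered by their neighbours.

### 5.1. Rings

**DEFINITION 5.1 (RING).** A ring has two *ends* $u_0,u_{\Lambda+1}$, *inner* variables $u_1,\dots,u_\Lambda$, and the penalty
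$$\sum_{i=0}^{\Lambda}(u_i-u_{i+1})^2-(u_0-u_{\Lambda+1})^2.$$

This is the number of changes of value along the sequence, minus the parity of that number. So the legal states are those with at most one change:

- *off*: all variables are 0;
- *on*: all variables are 1;
- $(t,+)$, for $0\le t\le\Lambda$: $u_i=1$ exactly when $i\le t$;
- $(t,-)$, for $0\le t\le\Lambda$: $u_i=1$ exactly when $i>t$.

The ends are outputs of the controller. Through them it sets the ring to off, on, $+$ or $-$. It does not set $t$.

Among legal states, $u_t(1-u_{t+1})$ is the indicator of $(t,+)$, and $(1-u_t)u_{t+1}$ is the indicator of $(t,-)$. So, with no new connection, we may give each state $(t,\pm)$ any *cost*, while off and on cost zero.

### 5.2. The memory

Let $B=\Lambda(\Delta-2)+1$. Take rings $(\alpha,j)$ for $\alpha\in[B]$ and $j\in[R]$. For $\beta\ne\alpha$ put
$$t_\alpha(\beta)=\left\lceil\frac{(\beta-\alpha)\bmod B}{\Delta-2}\right\rceil.$$
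For fixed $\alpha$, this takes every value in $[\Lambda]$ exactly $\Delta-2$ times.

For each pair $\alpha<\beta$, choose a permutation $\pi_{\alpha\beta}$ of $[R]$. For each $j$ add a quadratic term, called a *link*. It joins position $t_\alpha(\beta)$ of ring $(\alpha,j)$ to position $t_\beta(\alpha)$ of ring $(\beta,\pi_{\alpha\beta}(j))$. Inner variables now have $\Delta$ connections, and ends have three.

We store rows with $K=1$, one for each triple $(\alpha,t,\pm)$ and one for each pair $\alpha<\beta$. Let $W=4R$, and let $n_{t,\pm}$ be the number of inner ones in state $(t,\pm)$.

- State $(t,\pm)$ of ring $(\alpha,j)$ costs $a_{\alpha,t,\pm}(j)-W(\Delta-2)\,n_{t,\pm}$.
- The link of the pair $\alpha<\beta$ at ring $(\alpha,j)$ has weight $2W+a_{\alpha,\beta}(j)$, which is positive.

### 5.3. Reading the memory

**LEMMA 5.1.** *Whatever the permutations are, the controller can read every row.*

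*Proof:* Consider first a row $r=(\alpha,\beta)$. Set ring $(\alpha,j)$ on when $v_j=1$, set all rings $(\beta,\cdot)$ on, and set all others off. The memory contributes $2W|v|+A_r(v)$, where $|v|=\sum_jv_j$. The controller adds $Q(v)-2W|v|$.

Now consider $r=(\alpha,t,\sigma)$ with $\sigma\in\{+,-\}$. Call $(t,\sigma)$ the *target* state. Set ring $(\alpha,j)$ to $\sigma$ if $v_j=1$, and off otherwise. For $\beta\neq\alpha$, set all rings $(\beta,\cdot)$ off if the target has a 1 at position $t_\alpha(\beta)$, and on otherwise.

The rings $(\alpha,j)$ are not linked to each other, so they can be minimized separately. Take one with $v_j=1$, in state $(t',\sigma)$. Its cost together with its links equals $a_{\alpha,t',\sigma}(j)$ plus a contribution from each inner 1.

- Where the target has a 1, all $\Delta-2$ linked neighbours are 0. The contribution is $-W(\Delta-2)$.
- Where the target has a 0, all of them are 1. The contribution is at least $(W-R)(\Delta-2)$.

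If $t'\ne t$, the state differs from the target in some inner position. Its energy then exceeds that of the target by at least $(W-R)-2R>0$. So every such ring is best placed in the target state, and the least memory energy is
$$c_r+A_r(v)-W(\Delta-2)\,n_{t,\sigma}|v|.$$
Here $c_r$ is the total weight of the links between rings that were set on. It does not depend on $v$.

The controller adds $Q(v)+W(\Delta-2)n_{t,\sigma}|v|$. It cancels $c_r$ by a weight on a variable that indicates row $r$. □

**LEMMA 5.2.** *Given $\alpha<\beta$, $j\in[R]$ and a guess $i\in[R]$, the controller can make $G=0$ if $i=\pi_{\alpha\beta}(j)$, and $G>0$ otherwise.*

*Proof:* Set on the ring $(\alpha,j)$ and all rings $(\beta,i')$ with $i'\ne i$. Set the rest off, and add nothing. Only one link can contribute. It does so exactly when $i\ne\pi_{\alpha\beta}(j)$, and its weight is positive. □

To read a bit stored in $\pi_{\alpha\beta}$ by Lemma 4.2, the controller accepts when $i\in[R]$ and the addressed digit of $(i-\mu(j))\bmod2^\nu$ is 1. This gives $(*)$ for these addresses as well.

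### 5.4. Complexity analysis

Choose $R=\lceil(1+\varepsilon)m^*/(B\Lambda)\rceil$. Since $B=2^{o(n)}$, we have $\log R\sim n$.

The controller computes $2BR$ end values and $O(B^2)$ row indicators, with $n^{O(1)}$ gates each. Its other work takes $Rn^{O(1)}$ gates. Its size is therefore $o(BR\Lambda)$, and the number of hidden variables is
$$m\sim BR\Lambda\sim(1+\varepsilon)m^*.$$

The number of rows is
$$2(\Lambda+1)B+\binom B2\sim B\Lambda\,\frac{\Delta+2}{2},$$
and the number of permutations is $\binom B2=B\Lambda(\Delta-2)/2$. Each row and each permutation holds $(1-o(1))Rn$ bits.

If all permutations are the identity, the network does not depend on $S$, and it holds $(1-o(1))\,mn(\Delta+2)/2$ bits. If the permutations hold data too, it holds $(1-o(1))\,mn\Delta$ bits. With the corresponding $m^*$, each total exceeds $2^n$ for large $n$.

This proves Theorem 2.1 for $\Delta\le\Lambda$. All weights in this section can be taken to be integers of $O(n)$ bits.

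**COROLLARY 5.1.** *With no restriction on fan-out:*

1. *The least number of connections that suffices for a quadratic description of every satisfiable WFF on $n$ variables is $(1+o(1))2^n/(2n)$.*
2. *The least number of terms in a universal network, of any order, is $(1+o(1))2^n/n$.*

*Quadratic networks of fan-out three attain both bounds.*

*Proof:* At $\Delta=3$, a quadratic network with $N$ variables has at most $3N/2$ connections and $5N/2$ terms. This gives both upper bounds.

By Lemma 3.1, $d$ terms account for at most $(25d)^d$ sets. This gives the second lower bound.

For the first, suppose there are $c\le(1-\varepsilon)2^n/(2n)$ connections. By Lemma 3.2 we may assume that there are $m\le c$ hidden variables. With $N=n+m$, the number of graphs to consider is at most
$$4^N\frac{N^{2(c-m)}}{(c-m)!}\le(4e)^NN^{c-m}.$$
Each graph has $d=N+c$ terms, and $\log N\le\log d\le n$. So for given $m$ and $c$, the logarithm of the number of described sets is at most $(2c+n)n+O(c+n)$. Summing over $m$ and $c$ gives at most $2^{(1-\varepsilon+o(1))2^n}$ sets. □

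## 6. Growing fan-out and high order

Now fix $k\ge2$ and $\theta<1/k$, and let $\Delta\to\infty$ with $\Delta\le2^{\theta n}$. Section 3 allows each weight about $\frac{k-1}2\log\Delta$ more bits than rows with $K=1$ provide. To use them, a 0/1 state must present a vector of large integers to the weights.

### 6.1. The memory

Put
$$h=\lfloor\log\Delta-\sqrt{\log\Delta}\rfloor,\qquad L=2^h,\qquad P=\lfloor\Delta/L\rfloor,$$
$$h'=\lfloor h/2-h^{2/3}\rfloor,\qquad K=(k-1)h',\qquad s=\lceil3\log(kh)\rceil.$$
Then $P\to\infty$, $P=\Delta^{o(1)}$ and $PL\sim\Delta$. The memory is built in layers.

- A *block* has $L$ variables, indexed by $\{0,1\}^h$.
- A *cluster* has $P$ blocks. Its terms are all products of $k$ variables from $k$ different blocks.
- A *cell* has $2^s$ clusters, indexed by $c\in\{0,1\}^s$.
- A *store* has $q$ cells.
- The memory has $\Lambda$ stores, and so $N_0=\Lambda q2^sPL$ variables.

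The controller selects one store and computes a pattern for it. Each memory variable is forced by (1) to be the AND of a selector bit and a pattern bit. So all other stores are zero.

To respect the fan-out, arrange the memory variables in an array whose lines are the stores. Cut it into tiles of side $\lfloor\Delta/3\rfloor$, with smaller tiles at the border. Give each tile its own copies of the selector bits and pattern bits that it needs. This takes $O(N_0/\Delta+N_0/\Lambda+\Lambda)$ variables. A copy has at most $2\Delta/3+1\le\Delta$ connections, and a memory variable has at most $(P-1)L+2\le\Delta$.

### 6.2. Storing rows in the weights

Fix a store and block numbers $i_1<\dots<i_k$. The terms on these blocks are indexed by pairs $(\gamma,p)$, where
$$\gamma=(c,y_1,\dots,y_{k-1})\in\{0,1\}^g,\qquad g=s+(k-1)h,\qquad p=(\text{cell},y_k),$$
and $y_l$ is the index of the variable in block $i_l$. Number the values of $p$ from $0$ to $R=qL-1$.

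Write a set $a$ of coordinates of $\gamma$ as $(a_0,\dots,a_{k-1})$, following the parts of $\gamma$. Call $a$ *good* if $|a_0|\ge1+\log K$ and $|a_l|\ge h'+1$ for all $l\ge1$. By Chebyshev's inequality, a fraction $1-o(1)$ of all sets is good. Let $\chi_a(\gamma)=(-1)^{\sum_{i\in a}\gamma_i}$.

**LEMMA 6.1.** *Let $a$ be good, and let $z_0,\dots,z_R\in\{0,\dots,2^K-1\}$. There is a pattern, supported on blocks $i_1,\dots,i_k$, such that for every $p$:*

1. *the value of the term $(\gamma,p)$ depends on $\gamma$ only through its restriction to $a$;*
2. *exactly $z_p$ restrictions give the value 1, and $\chi_a=1$ on all of them.*

*Each bit of the pattern is computed with $n^{O(1)}$ gates. On blocks $i_1,\dots,i_{k-1}$ the pattern is the same in all cells.*

*Proof:* See appendix A.4. □

We store one row, with affine function $A_a$, for each good $a$. Give the term $(\gamma,p)$ the weight
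$$w(\gamma,p)=\sum_{a'\text{ good}}2^{|a'|-g}\,\chi_{a'}(\gamma)\,\omega_{a'}(p),$$
with numbers $\omega_{a'}(p)$ to be chosen.

**LEMMA 6.2.** *The numbers $\omega_a(p)$ can be chosen so that the controller can read every row.*

*Proof:* To read row $a$ with guess $v\in V$, use the pattern of Lemma 6.1 for $z=(1,v_1,\dots,v_R)$. Consider the contribution of each $a'$ to the memory energy.

If $a'\not\subseteq a$, flipping a coordinate in $a'\setminus a$ preserves the value of every term and negates $\chi_{a'}$. So $a'$ contributes zero.

If $a'=a$, each restriction has $2^{g-|a|}$ extensions. So $a$ contributes $\sum_p\omega_a(p)z_p$.

The memory energy is therefore
$$\Omega_a(v)+J_a(v),\qquad \Omega_a(v)=\omega_a(0)+\sum_{p\ge1}\omega_a(p)v_p,$$
where the function $J_a$ is determined by the $\omega_{a'}$ with $a'\subsetneq a$. The controller adds $\lambda_{|a|}Q(v)$, using one output register for each value of $|a|$.

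We choose $\lambda_{|a|}$ and $\Omega_a$ by induction on $|a|$, for all stores and block numbers at once. At each stage $J_a$ is already fixed. The zeros of $Q+A_a$ are affinely independent, so some affine function $\eta_a$ equals $-J_a$ at all of them. Set $\Omega_a=\lambda_{|a|}A_a+\eta_a$. Then
$$G=\lambda_{|a|}(Q+A_a)+(\eta_a+J_a).$$
This vanishes at the zeros of $Q+A_a$. Since $V$ and the set of rows are finite, a large enough $\lambda_{|a|}$ makes it positive elsewhere on $V$.

Thus $G$ is nonnegative and has the same zeros as $Q+A_a$. This is all that the test of Lemma 4.3 needs in order to give $(*)$. □

### 6.3. Storing bits in the wiring

Let $k=2$. The *type* of a memory term consists of its store, its cluster index, its block numbers $i_1<i_2$, and its indices $y_1,y_2$. Each type has one term in each of $q$ cells.

Give each type a permutation $\pi$ of $[q]$. Let the term of cell $j$ keep its weight and its second variable, but take its first variable from cell $\pi(j)$. No fan-out increases. When a row is read, block $i_1$ has the same pattern in all cells, so the energy is unchanged.

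Add a constant $W$ to the weights of all memory terms, large enough to make them positive. When row $a$ is read, this adds $W2^{g-|a|}\sum_pz_p$, which the controller subtracts.

To check a guess $i$ for $\pi(j)$, set the second variable of the type to 1 in cell $j$ only. Set its first variable to 1 in all cells except $i$, and set the rest of the memory to 0. The energy is zero if $i=\pi(j)$ and positive otherwise. As in section 5.3, each type now holds $(1-o(1))q\log q$ further bits.

### 6.4. Complexity analysis

Choose $q=\lceil(1+\varepsilon)m^*/(\Lambda2^sPL)\rceil$. Then $N_0\sim(1+\varepsilon)m^*$, and
$$\log q=n-k\log\Delta-o(n),\qquad\log R=n-(k-1)\log\Delta-o(n).$$
Both are $\Theta(n)$, as Lemmas 4.2 and 4.3 require.

The good sets form a Cartesian product. Addresses can therefore be decoded using tables with $O(2^s+L+P^k)$ entries. These tables, the tests and the pattern of one store take $(N_0/\Lambda)n^{O(1)}$ gates in total. So there are $(1+o(1))N_0$ hidden variables.

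The number of memory terms is
$$d=\Lambda q2^s\binom PkL^k\sim\frac{N_0\Delta^{k-1}}{k!}.$$
There are $(1-o(1))d/R$ rows. Without rewiring, the network is independent of $S$ and holds
$$(1-o(1))\,d\,(K+\log R)\sim\frac{N_0\Delta^{k-1}}{k!}\Big(n-\frac{k-1}2\log\Delta\Big)$$
bits. For $k=2$, rewiring adds $(1-o(1))\,d\log q$ bits, and the total becomes
$$(1-o(1))\,N_0\Delta\Big(n-\frac54\log\Delta\Big).$$
With the corresponding $m^*$, each total exceeds $2^n$ for large $n$.

Since $H_k\le U_k$, this proves the upper bounds in Theorem 2.2. It also proves those in Theorem 2.1 for $\Delta>\Lambda$. Together with section 5 and Theorem 3.1, both theorems are proved. □

## 7. Summary and conclusions

We have determined asymptotically the worst-case number of hidden variables in a quadratic description, for every fan-out from three up to $2^{\theta n}$ with $\theta<1/2$. We have done the same for universal networks, and for each fixed order $k\ge3$ when the fan-out grows and $\theta<1/k$.

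In these ranges, counting gives the right answer. The weights of a well-chosen network with $N$ variables and $d$ terms hold about $\frac d2\log(dN)$ bits. In the quadratic case the wiring holds about $(\Delta/2-1)N\log(N/\Delta)$ more. Both can be filled at the same time and read by a controller of negligible size.

The results concern global minima only. They do not show that a network will avoid local minima. We have also not determined the leading constant when the order is at least three and the fan-out is bounded.

## A. Proofs

### A.1. Proof of Lemma 3.1: counting sets of minima

Map each state to the vector of values of the $d$ terms. Let $C\subseteq[0,1]^d$ be the convex hull of these vectors. Distinct multilinear monomials, including the constant one, are linearly independent, so $C$ has dimension $d$. The weights define a linear function on $C$. The set of minima is determined by the face of $C$ on which this function is least. So it suffices to count faces.

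Triangulate $C$ using its vertices. Each simplex has volume at least $1/d!$ and at most $2^{d+1}$ faces. Each face $F$ of $C$ contains a face of some simplex with the same affine hull, and that hull determines $F$. So $C$ has at most $2^{d+1}d!\operatorname{vol}C$ faces.

Let $\mathbb B$ be the Euclidean unit ball. Urysohn's inequality [13] states that
$$\left(\frac{\operatorname{vol}C}{\operatorname{vol}\mathbb B}\right)^{1/d}\le\mathbb E\max_{y\in C}\langle\xi,y\rangle,$$
where $\xi$ is a uniformly random unit vector. For a standard Gaussian vector $Z$, the right-hand side equals $\mathbb E\max_{y\in C}\langle Z,y\rangle/\mathbb E\|Z\|_2$.

The polytope has at most $2^N$ vertices, each of length at most $\sqrt d$. By the usual bound on a maximum of Gaussians, the numerator is at most $\sqrt{2dN\ln2}$. The denominator is at least $\mathbb E\|Z\|_1/\sqrt d=\sqrt{2d/\pi}$. Also $\operatorname{vol}\mathbb B\le(2\pi e/d)^{d/2}$. Hence
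$$(\operatorname{vol}C)^{1/d}\le\sqrt{2\pi^2e\ln2}\,\sqrt{N/d}\le6.2\sqrt{N/d}.$$
Since $2^{d+1}d!\le(4d)^d$, the lemma follows. □

### A.2. Proof of Lemma 4.2: storing sequences in permutations

Choose the values of $\mu$ independently and uniformly. Put $\rho=R/2^\nu$, so that $\rho\ge\Lambda$. Each residue class modulo $2^\nu$ has at least $\rho-1$ members in $[R]$.

Fix a sequence $f$ and a residue. The number of $j\le R'$ for which $f(j)+\mu(j)$ equals this residue is binomial, with mean between $\rho/2$ and $(1-1/n)\rho$. By Chernoff's bound, it exceeds $\rho-1$ with probability $\exp(-\Omega(\Lambda/n^2))$.

There are only $2^{O(n)}$ pairs of a sequence and a residue, so for large $n$ some mask avoids all these events. For that mask and each $f$, we can choose distinct values $\pi(1),\dots,\pi(R')$ in the required classes. Extend them to a permutation. □

### A.3. Proof of Lemma 4.3: storing rows in affine functions

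Use the first $R(K-1)$ bits of a row as the upper $K-1$ binary digits of the entries of a vector $b\in V$, all of whose entries are even. Read the remaining bits as $f(1),\dots,f(R')\in\mathbb Z_{2^\nu}$, and put $f(0)=0$. Apply Lemma 4.2 to the difference sequences of all rows. This gives one mask and, for each row, a permutation with
$$\pi(j)\equiv f(j)-f(j-1)+\mu(j)\pmod{2^\nu}.$$

For $u\in\mathbb Z^R$ define
$$F(u)=\sum_pu_p(u_p-1)+\sum_{i<j}(u_{\pi(i)}-u_{\pi(j)})(u_{\pi(i)}-u_{\pi(j)}-1).$$
Every summand is nonnegative. All of them vanish exactly when $u$ is a 0/1 vector with $u_{\pi(1)}\ge\dots\ge u_{\pi(R)}$.

The quadratic part of $F$ is $Q$, so $F(v-b)=Q(v)+A(v)$ with $A$ affine. Writing $e_p$ for the unit vectors, the zeros are
$$v^i=b+e_{\pi(1)}+\dots+e_{\pi(i)},\qquad0\le i\le R.$$
They lie in $V$ and are affinely independent. This proves property 1.

Every zero has the same upper digits as $b$. To read one of those bits, the test accepts when the corresponding digit of $v$ is 1.

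To read a digit of $f(i)$, the test first requires that $v$ have exactly $i$ odd entries. Among the zeros, only $v^i$ does. The test then computes
$$\sum_{p:\ v_p\text{ odd}}p-\sum_{j\le i}\mu(j)\pmod{2^\nu}$$
and accepts when the addressed digit is 1. At $v^i$ this sum telescopes to $f(i)$. This proves properties 2 and 3.

If $K=1$, then $b=0$ and $A(v)=\sum_i(2i-R-2)v_{\pi(i)}$. This proves property 4. □

### A.4. Proof of Lemma 6.1: presenting integers by a 0/1 pattern

Define the *rank* of a nonempty binary string as follows. If the string has even parity, delete its last digit and read the rest as a number. If it has odd parity, the rank is $\infty$. For strings of length $\ell$, each rank in $\{0,\dots,2^{\ell-1}-1\}$ occurs exactly once.

Consider cluster $c$ of any cell, and let $t$ be the rank of the restriction $c|a_0$. If $t\ge K$, set the whole cluster to zero. Otherwise write $t=t_1+\dots+t_{k-1}$ greedily, with $0\le t_l\le h'$, and set the cluster as follows.

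- For $l<k$, variable $y$ of block $i_l$ is 1 when the rank of $y|a_l$ is less than $2^{t_l}$.
- Variable $y$ of block $i_k$ equals the coefficient of $2^t$ in the binary expansion of $z_p$, where $p=(\text{cell},y)$.
- All other blocks are zero.

For fixed $p$, these rules involve $\gamma$ only through $\gamma|a$. If a term is 1, all $k$ parts of $\gamma|a$ have even parity, so $\chi_a(\gamma)=1$.

Since $a$ is good, each $t<K$ is the rank of exactly one restriction $c|a_0$, and exactly $2^{t_l}$ restrictions $y|a_l$ have rank less than $2^{t_l}$. So the value $t$ accounts for $2^t$ restrictions with term value 1 if digit $t$ of $z_p$ is 1, and for none otherwise. The total is $z_p$.

Each pattern bit is obtained by simple arithmetic from $a$, the block numbers and at most one entry $z_p$. This takes $n^{O(1)}$ gates. Only the rule for block $i_k$ depends on the cell. □

## References

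[1] G. Pinkas, "The equivalence of connectionist energy minimization and propositional calculus satisfiability," Report WUCS-90-03, Washington University, 1990.

[2] O. B. Lupanov, "A method of circuit synthesis," *Izvestiya VUZ, Radiofizika* 1, 120–140, 1958.

[3] M. Anthony, E. Boros, Y. Crama, A. Gruber, "Quadratic reformulations of nonlinear binary optimization problems," *Mathematical Programming* 162, 115–144, 2017.

[4] K. Friedl, L. Gegő, L. Kabódi, V. Nemkin, "Succinct QUBO formulations for permutation problems by sorting networks," arXiv:2603.07579, 2026.

[5] T. Reinhart, G. De les Coves, "Going deep, reaching further: What can Boltzmann machines efficiently represent?" arXiv:2610.39731, 2026.

[6] U. H. Kortenkamp, J. Richter-Gebert, A. Sarangarajan, G. M. Ziegler, "Extremal properties of 0/1-polytopes," *Discrete and Computational Geometry* 17, 439–448, 1997.

[7] F. Castillo, L. Ferroni, "Almost factorial many facets for 0/1-polytopes," arXiv:2608.27247, 2026.

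[8] N. Chancellor, "Domain wall encoding of discrete variables for quantum annealing and QAOA," *Quantum Science and Technology* 4, 045004, 2019.

[9] F. Barahona, A. R. Mahjoub, "On the cut polytope," *Mathematical Programming* 36, 157–173, 1986.

[10] B. Lindström, "On a combinatorial problem in number theory," *Canadian Mathematical Bulletin* 8, 477–490, 1965.

[11] N. H. Bshouty, "Optimal algorithms for the coin weighing problem with a spring scale," *Proceedings of the 22nd Conference on Learning Theory*, 2009.

[12] I. G. Rosenberg, "Reduction of bivalent maximization to the quadratic case," *Cahiers du Centre d'Études de Recherche Opérationnelle* 17, 71–74, 1975.

[13] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989, Chapter 1.
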